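\documentclass[12pt]{article}

\usepackage[a4paper, total={7in, 10in}]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\Reals}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Rh}{R_{\textnormal{h}}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\snr}{\mathsf{A}}
\newcommand{\Exp}{\mathsf{E}}
\newcommand{\Cs}{C^{\star}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\inner}[2]{\langle #1, #2 \rangle}

\begin{document}

\title{A Short Proof of the Capacity Formula for the\\
Gaussian Channel with a Message-Cognizant Helper}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
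  Lapidoth, Wang, and Yan found the capacity, with and without
  feedback, of the average-power-limited memoryless Gaussian channel
  when a helper that knows the message and the entire noise sequence
  sends the same rate-limited description to both terminals. A shorter,
  elementary proof of their theorem is given. The converse consists of
  one entropy inequality, applied once to the channel output and once to
  a fictitious output; it involves no single-letterization. The direct
  part draws the codewords independently from a ball and uses no
  sphere-covering theorem, random rotations, or typical sets.
\end{abstract}

\section{Introduction}\label{sec:intro}

A helper that describes the noise of a Gaussian channel at rate $\Rh$,
without knowing the message, increases the capacity by $\Rh$
\cite{bross}, \cite{marti}. Lapidoth, Wang, and Yan \cite{lwy} showed
that a helper that also knows the message, and that assists both
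terminals, can do better, and they determined by how much. We give a
simpler proof of their result. State-dependent channels with finite
alphabets are treated in \cite{lwydmc}, and energy-limited transmission
in \cite{khina}. The journal article \cite{lwyjournal} covers both the
finite-alphabet and the Gaussian settings, as well as the cutoff rate and
the listsize capacity, which we do not address.

Over a block of length $n$, the channel maps its input $\bX\in\Reals^n$ to
\begin{equation}
  \bY = \bX + \bZ,
\end{equation}
where $Z_1,\dots,Z_n$ are IID $\mathcal{N}(0,\sigma^2)$ with $\sigma>0$.
The message $M$ is independent of $\bZ$ and uniform over a set $\M$ of
size $\lfloor 2^{nR}\rfloor$. The help $T$ is a function of $(M,\bZ)$
with values in a set $\T$ of size $\lfloor 2^{n\Rh}\rfloor$, where
$0\le\Rh<\infty$, and both terminals learn it before transmission
starts. Without feedback, $X_k$ is a function of $(M,T)$. With feedback,
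it is a function of $(M,T,Y^{k-1})$, where
$Y^{k-1}=(Y_1,\dots,Y_{k-1})$. In either case we require, for a given
$\PP>0$, that
\begin{equation}\label{eq:power}
  \Exp\bigl[\|\bX\|^2 \bigm| M=m\bigr] \le n\PP, \qquad m\in\M.
\end{equation}
The decoder forms its guess $\hat M$ from $(\bY,T)$. The capacity is the
supremum of the rates $R$ at which $\Pr[\hat M\ne M]$ can be made to
vanish as $n\to\infty$. All mappings are Borel measurable, and
logarithms are to base two.

Define the signal-to-noise ratio $\snr=\PP/\sigma^2$ and the constants
\begin{equation}\label{eq:Cs}
  \rho=\sqrt{1-2^{-2\Rh}}, \qquad
  \Cs=\frac12\log\bigl(1+\snr+2\rho\sqrt{\snr}\bigr)+\Rh .
\end{equation}

\begin{theorem}[Message-Cognizant Helper \cite{lwy}]\label{thm:main}
  The capacity of the above channel is $\Cs$, both with and without
  feedback.
\end{theorem}
\begin{proof}
  Section~\ref{sec:direct} achieves every rate below $\Cs$ without
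  feedback. Section~\ref{sec:converse} rules out every rate above $\Cs$
  even with feedback.
\end{proof}

The proof uses only the weak law of large numbers, Fano's inequality, and
textbook properties of entropy \cite{cover}. It departs from the proof in
\cite{lwy} in both directions.\footnote{Comparisons refer to the arXiv
paper \cite{lwy}. Of \cite{lwyjournal} we have consulted only the
abstract.}

The converse in \cite{lwy} first bounds the rate in terms of the output
entropy. It then needs a second, letter-by-letter argument to limit the
correlation between input and noise, which involves $n$ correlation
coefficients, an estimation bound, two uses of Jensen's inequality, and
the Cauchy--Schwarz inequality. Our observation is that the second
argument is unnecessary. The first bound holds for $\bZ+\lambda\bX$ with
any real $\lambda$, and a suitable $\lambda$ turns it into the
correlation bound. The calculation at $\lambda=1$ is a block form of the
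one in \cite{lwy}, and the entropy identity behind it goes back at least
to Cover and Pombra \cite{pombra}. The resulting correlation bound is in
essence the converse for lossy compression of a Gaussian source with
feedforward; cf.~\cite{weissman}.

The direct part in \cite{lwy} is first outlined using joint typicality.
It is then proved using Wyner's sphere-covering theorem \cite{wyner},
Haar-distributed rotations, and the asymptotics of spherical caps. We
keep from \cite{lwy} the array of codewords, in which the message selects
a row and the helper selects an entry aligned with the noise. (A helper
that chooses among several codes also appears in \cite{khina}.) But we
draw the entries independently from a ball, as Shannon did for the
unassisted channel \cite{shannon}, and we scale the output before
decoding, as in \cite{erez}. Then an incorrect codeword is handled by
comparing the volumes of two balls, and the helper's choice by the usual
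random-covering argument, for which a crude bound on a scalar density
suffices.

For completeness we also include the companion result of \cite{lwy}. Here
the reduction is theirs, and the only gain is that it now rests on a
simpler code.

\begin{theorem}[Message-Oblivious Helper with Feedback
  \cite{lwy}]\label{thm:oblivious}
  With feedback, the capacity remains $\Cs$ if $T$ is required to be a
  function of $\bZ$ alone.
\end{theorem}
\begin{proof}
  Restricting the helper cannot increase the capacity, so the converse
  follows from Theorem~\ref{thm:main}. A scheme is given in
  Section~\ref{sec:oblivious}.
\end{proof}

\section{Achievability}\label{sec:direct}

\subsection{The Idea}

Let $s=2^{-\Rh}$ and $b=\sqrt{\snr}+\rho$. Since $\rho^2+s^2=1$, we can
rewrite \eqref{eq:Cs} as
\begin{equation}\label{eq:bs}
  \Cs=\frac12\log\frac{b^2+s^2}{s^2},
\end{equation}
which is the unassisted capacity for signal amplitude $b$ and noise
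amplitude $s$. This suggests how to use the help. Among $2^{n\Rh}$ random
codewords there is likely to be one whose correlation with the noise is
about $\rho$. If that codeword is sent, then the part of the noise that
lies along it raises the normalized signal amplitude from $\sqrt{\snr}$
to $b$, and what remains of the noise has amplitude $s$. We now make this
precise.

\subsection{Codewords in a Ball}\label{sec:ball}

Fix $0<R<\Cs$. Draw $\{\bU(m,t)\}_{(m,t)\in\M\times\T}$ independently and
uniformly from the unit ball of $\Reals^n$, independently of the message
and the noise. To convey $m$, the helper, the encoder, and the decoder use
\begin{equation}
  T=\operatorname*{arg\,max}_{t\in\T}\,\inner{\bU(m,t)}{\bZ},
  \qquad
  \bX=\sqrt{n\PP}\,\bU(m,T),
  \qquad
  \hat M=\operatorname*{arg\,min}_{m'\in\M}\|\bU(m',T)-\hat\bU\|,
\end{equation}
where ties go to the smallest index and
\begin{equation}
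  \hat\bU=\frac{b}{b^2+s^2}\cdot\frac{\bY}{\sigma\sqrt n}.
\end{equation}
Every codeword satisfies $\|\bX\|^2\le n\PP$, so \eqref{eq:power} holds.

Fix the message $m$. Probabilities below are over the codebook and the
noise. Write
\begin{equation}
  \bU=\bU(m,T),\qquad
  \bG=\frac{\bZ}{\sigma\sqrt n},\qquad
  \Delta=\max\bigl\{0,\ \|\bG\|^2-1,\ \rho-\inner{\bU}{\bG}\bigr\}.
\end{equation}

We first show that $\Delta\to0$ in probability. By the law of large
numbers, $\|\bG\|\to1$ in probability. If $\Rh=0$, then $\rho=0$ and
$\bU$ is independent of $\bG$, so
$\Exp\bigl[\inner{\bU}{\bG}^2\bigr]\le1/n$ and the claim follows. If
$\Rh>0$, fix $0<\epsilon\le\rho/2$ and condition on $\bG$. The slice of
the unit ball at height $u$ is an $(n-1)$-dimensional ball of radius
$\sqrt{1-u^2}$. The projections $\inner{\bU(m,t)}{\bG}/\|\bG\|$,
$t\in\T$, are therefore IID with density $c_n(1-u^2)^{(n-1)/2}$ on
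$[-1,1]$. Here $c_n\ge1/2$, because $c_n$ is the maximum of a density on
an interval of length two. Each projection thus lies in
$[\rho-2\epsilon,\rho-\epsilon]$ with probability at least
\begin{equation}
  p=\frac{\epsilon}{2}\bigl(1-(\rho-\epsilon)^2\bigr)^{n/2}.
\end{equation}
Since the helper selects the largest projection,
\begin{equation}
  \Pr\bigl[\inner{\bU}{\bG}<(\rho-2\epsilon)\|\bG\|\bigr]
  \le (1-p)^{|\T|}\le e^{-p|\T|},
\end{equation}
which tends to zero because $|\T|=\lfloor(1-\rho^2)^{-n/2}\rfloor$. As
$\epsilon$ can be arbitrarily small, the claim follows.

Next we show that $\hat\bU$ is close to $\bU$. Let $\bN=\bG-\rho\bU$, so
that $\bY/(\sigma\sqrt n)=b\bU+\bN$. From $\|\bU\|\le1$ and the
definition of $\Delta$,
\begin{align}
  \inner{\bU}{\bN}
    &=\inner{\bU}{\bG}-\rho\|\bU\|^2\ \ge\ -\Delta,\\
  \|\bN\|^2
    &=\|\bG\|^2-2\rho\inner{\bU}{\bG}+\rho^2\|\bU\|^2\ \le\ s^2+3\Delta.
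\end{align}
Consequently,
\begin{equation}\label{eq:close}
  \|\bU-\hat\bU\|^2
  =\frac{\|s^2\bU-b\bN\|^2}{(b^2+s^2)^2}
  \le\frac{s^4+2s^2b\Delta+b^2(s^2+3\Delta)}{(b^2+s^2)^2}
  =2^{-2\Cs}+\kappa\Delta,
\end{equation}
where the last step uses \eqref{eq:bs}, and the constant $\kappa$ does
not depend on $n$.

Finally, choose $r$ with $2^{-\Cs}<r<2^{-R}$. Decoding succeeds if $\bU$
is the only one of the vectors $\{\bU(m',T)\}_{m'\in\M}$ within distance
$r$ of $\hat\bU$. The pair $(T,\hat\bU)$ is determined by the noise and
by row $m$ of the codebook. Given this pair, each $\bU(m',T)$ with
$m'\ne m$ is therefore still uniform over the unit ball, and it falls in
the ball of radius $r$ around $\hat\bU$ with probability at most $r^n$.
Hence
\begin{equation}\label{eq:pe}
  \Pr[\hat M\ne m]\le\Pr\bigl[\|\bU-\hat\bU\|>r\bigr]+2^{nR}r^n .
\end{equation}
The first term vanishes by \eqref{eq:close}, and the second because
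$r<2^{-R}$. The right-hand side of \eqref{eq:pe} does not depend on $m$.
So for the uniform distribution on $\M$, or for any other given
distribution, some deterministic codebook has an average probability of
error no larger than this bound. The rate $R$ is thus achievable.

\section{Converse}\label{sec:converse}

Take any coding scheme, with or without feedback, and define
\begin{equation}
  \gamma=\frac{\Exp\bigl[\inner{\bX}{\bZ}\bigr]}{n\sigma^2},
\end{equation}
which is finite by \eqref{eq:power}.

\begin{lemma}\label{lem:lambda}
  For every $\lambda\in\Reals$, the vector $\bW=\bZ+\lambda\bX$ satisfies
  \begin{equation}\label{eq:lambda}
    \frac1n I(M;\bW,T)\le
    \Rh+\frac12\log\bigl(1+2\lambda\gamma+\lambda^2\snr\bigr).
  \end{equation}
\end{lemma}
\begin{proof}
  Fix the values of $M$ and $T$. By induction on $k$, the encoder makes
  $X_k$ a function of $Z^{k-1}$. Thus $\bW$ is obtained from $\bZ$ by
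  shifting coordinates $n,n-1,\dots,1$ in turn, each by a function of the
  coordinates with smaller indices. Each shift is a bijection of
  $\Reals^n$ that preserves volume (by Fubini's theorem), and hence
  differential entropy. Therefore
  \begin{equation}\label{eq:shear}
    h(\bW|M,T)=h(\bZ|M,T)=h(\bZ)-H(T|M),
  \end{equation}
  where the second equality holds because $\bZ$ is independent of $M$,
  and $T$ is a function of $(M,\bZ)$. It follows that
  \begin{align}
    I(M;\bW,T)&=I(M;T)+h(\bW|T)-h(\bW|M,T)\\
      &\le H(T)+h(\bW)-h(\bZ)\label{eq:useshear}\\
      &\le n\Rh+\frac n2\log\frac{\Exp\bigl[\|\bW\|^2\bigr]}{n\sigma^2}.
        \label{eq:maxent}
  \end{align}
  Here \eqref{eq:useshear} uses \eqref{eq:shear} and
  $h(\bW|T)\le h(\bW)$, and \eqref{eq:maxent} holds because IID centered
  Gaussians maximize differential entropy for a given second moment. All
  the differential entropies are finite, since those of $\bW$ lie between
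  \eqref{eq:shear} and the Gaussian bound. To conclude, note that
  \eqref{eq:power} gives
  $\Exp\bigl[\|\bW\|^2\bigr]\le n\sigma^2(1+2\lambda\gamma+\lambda^2\snr)$.
\end{proof}

We apply the lemma twice. With $\lambda=-\gamma/\snr$, the nonnegativity
of mutual information gives
\begin{equation}\label{eq:gamma}
  1-\frac{\gamma^2}{\snr}\ge2^{-2\Rh},
  \qquad\text{so}\qquad
  \gamma\le\rho\sqrt{\snr}.
\end{equation}
With $\lambda=1$ we have $\bW=\bY$, so Fano's inequality,
\eqref{eq:lambda}, and \eqref{eq:gamma} give
\begin{equation}
  \bigl(1-\Pr[\hat M\ne M]\bigr)\log|\M|-1\le I(M;\bY,T)\le n\Cs .
\end{equation}
If the probability of error vanishes as $n\to\infty$, then $R\le\Cs$.
This completes the proof of Theorem~\ref{thm:main}.

\section{Feedback in Place of Message Cognizance}\label{sec:oblivious}

We recall the reduction of \cite[Section~4]{lwy}, which replaces the
message with a function of one noise sample. Fix $0<R<R'<\Cs$, and use
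the channel at times $0,1,\dots,n$. Let the messages be $0,\dots,L-1$,
where $L=\lfloor2^{(n+1)R}\rfloor$, and put $\delta=\sqrt{\PP}/L$. The
encoder begins by sending $X_0=M\delta$, so $X_0^2\le\PP$. The integer
\begin{equation}
  K=\lfloor Z_0/\delta\rfloor \bmod L
\end{equation}
is known to the helper, and the encoder learns it when $Y_0$ is fed back.
It is independent of $(Z_1,\dots,Z_n)$, and for large $n$ it takes at
most $\lfloor2^{nR'}\rfloor$ values. The rate-$R'$ code of
Section~\ref{sec:ball}, chosen for the distribution of $K$, can therefore
convey $K$ at times $1,\dots,n$ with vanishing probability of error. The
help depends on the noise alone, and the total energy is at most
$(n+1)\PP$. Since
\begin{equation}
  M=\bigl(\lfloor Y_0/\delta\rfloor-K\bigr)\bmod L,
\end{equation}
the decoder recovers $M$ whenever it recovers $K$. This proves
Theorem~\ref{thm:oblivious}.

\end{document}
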